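# A Sharp Uniformity Theorem for Stochastic Ranks with a Fixed Number of Simulations

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic rank statistic locates an observation from an unknown discrete distribution $q$ among $m$ simulations from a candidate $p$. Saad, Freer, Ackerman and Mansinghka proved that $p=q$ exactly when this rank is uniform for every $m$. This paper shows that any single $m$ suffices when the domain is ordered at random, and determines the size of the departure from uniformity. If $p\ne q$ and their joint support has $N$ points, at most a $1/(N-1)$ fraction of orderings give a uniform rank, and almost none do when $N=\infty$. For every pair $(p,q)$ and every $m$, we find the expected kernel distance between the rank and the uniform law up to absolute constants. The resulting test is exact, distribution-free and needs only a simulator for $p$. On a domain of size $k$ it detects total variation distance $\varepsilon$ from $O((\sqrt k+k/m^{1/4})/\varepsilon^2)$ observations. No test based on these ranks does better, even with adaptively chosen orderings.

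## 1 Introduction

We study how to check observations against a discrete model that can be simulated but whose probabilities may be intractable. A common method is to rank each observation among simulations from the model and test the ranks for uniformity [12, 16, 19].

Saad et al. [16] justified this method on arbitrary countable domains. Their stochastic rank statistic (SRS) uses a total order on the domain and breaks ties with auxiliary uniform variables. Their main theorem [16, Theorem 3.1] says that the data distribution $q$ equals the model $p$ if and only if the rank among $m$ simulations is uniform for **all** $m\ge1$.

An implementation uses one value of $m$. The theorem does not say whether that value reveals a given alternative, or how large the deviation is. This paper answers both questions for uniformly random orderings. Randomly generated orderings were suggested in [16] without a guarantee. Our results are as follows.

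1. **One value of $m$ suffices.** For any fixed $m\ge1$, we have $p=q$ if and only if more than a third of the orderings give a uniform rank. We find the exact worst-case fraction of misleading orderings for each support size (Theorem 3.2).

2. **The deviation has an explicit size.** For all $p$, $q$ and $m$, a kernel distance from uniformity is comparable to an explicit functional of $(p,q)$ (Theorem 3.4, the main result). In particular, with constant probability the chi-square divergence of the rank from uniform is at least a constant multiple of
$$\sum_x\frac{(q(x)-p(x))^2}{p(x)+m^{-1/2}}.$$

3. **The ordering need not depend on the alternative.** With $m=1$, order $\|p-q\|_2^{-2}\le\|p-q\|_\infty^{-2}$ observations suffice (Theorem 3.6). The bound in [16, Theorem 3.7] has order $\|p-q\|_\infty^{-4}$ and uses an ordering built from the unknown $q$.

4. **The trade-off between observations and simulations is optimal.** We determine the minimax sample complexity of the SRS for every $m$ (Theorem 3.7).

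Section 2 sets up the problem and reviews earlier work. Section 3 states the results, and Section 4 works through three examples. All proofs are in the Appendix.

## 2 The Goodness-of-Fit Problem at a Fixed $m$

Let $p$ and $q$ be distributions on a finite or countable set $\mathcal T$ with a strict total order $\prec$. Independently draw $X_0\sim q$, $X_1,\dots,X_m\sim p$ and $U_0,\dots,U_m\sim\mathsf{Uniform}(0,1)$. The SRS is
$$R=\sum_{j=1}^m\Big(\mathbb I[X_j\prec X_0]+\mathbb I[X_j=X_0,\ U_j<U_0]\Big).\tag{1}$$

**Problem 2.1.** Fix $m$. For which orderings is $R$ non-uniform when $p\neq q$, and how many independent ranks are needed to test $\mathsf H_0:p=q$ against $\mathsf H_1:p\ne q$?

Work on rank histograms after [16] also relies on letting $m$ grow. Modrák et al. [12] treat ties in simulation-based calibration and characterize uniformity for all $m$. The closest quantitative work is by Stein and de Frutos [18], for an atomless reference law on the line. They show that an $f$-divergence of the rank from uniform increases with $m$ and is at most the corresponding divergence of $q$ from $p$. They also prove convergence as $m\to\infty$, with rates under smoothness of the density ratio. Our bounds are two-sided, hold at each $m$, and assume neither smoothness nor $q\ll p$.

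Optimal rates are known for tests that see the raw data. On $k$ points with total variation separation $\varepsilon$, the rate for a known uniform $p$ is $\sqrt k/\varepsilon^2$ [13]. The trade-off when $p$ is only sampled is found in [3, 6], and permutation calibration can retain optimal rates [11]. Random hashing into few cells preserves a known fraction of total variation distance [1]. These upper bounds do not apply to the SRS, which reveals neither the observation nor its hash value, and which depends on the positions of all the atoms of $p$.

We borrow several ideas. Splitting atoms at sampled points comes from Diakonikolas and Kane [6], and our test statistic is the unbiased maximum mean discrepancy [8]. Our minimax lower bound applies a theorem of Acharya et al. [2]. To count misleading orderings we use the antichain method of Erdős [7], which Pawlowski [14] applied to linear functions of a permutation (see also [9]). The function that arises here is a weighted count of inversions, and is not linear in general.

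## 3 Exact and Distribution-Free Tests from Random Orderings

Write $\delta=q-p$. The symbols $c$ and $C$ denote positive absolute constants whose values may change. When $p\ne q$, call an ordering **blind** if $R$ is nevertheless uniform on $\{0,\dots,m\}$. We first record what a fixed ordering can guarantee.

**Proposition 3.1.** *Fix $\prec$ and $m\ge1$.*

1. *Suppose $p\ne q$ and $\mathcal T$ splits into at most $m+1$ consecutive segments, on each of which $\delta\ge0$ or $\delta\le0$. Then $\prec$ is not blind. In particular, no ordering is blind if $m\ge|\mathcal T|-1$.*
2. *If $p$ has at least $m+2$ atoms, then $\prec$ is blind for some $q\ne p$.*

For a fully supported $p$, a fixed ordering therefore detects every alternative exactly when $m\ge|\mathcal T|-1$. Randomizing the ordering removes the need for a large $m$.

A **random ordering** gives each $x$ an independent label $h_x\sim\mathsf{Uniform}(0,1)$ and sets $x\prec y$ when $h_x<h_y$. Labels can be generated as elements are encountered, so the domain is never enumerated. Throughout, the law of $R$ means its conditional law given the ordering.

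**Theorem 3.2.** *Let $p\neq q$ and $m\ge1$, and let $\prec$ be random. Let $N$ be the number of points with $p(x)+q(x)>0$, and $a$ the number with $q(x)>p(x)$.*

1. *If $N=\infty$, then $\Pr\{\prec\text{ is blind}\}=0$.*
2. *If $3\le N<\infty$, then*
$$\Pr\{\prec\text{ is blind}\}\le\gamma(a,N)\le\begin{cases}1/N,&N\text{ odd},\\ 1/(N-1),&N\text{ even},\end{cases}$$
*where $\gamma(a,N)$ is the largest point probability of the sum of a uniformly random $a$-subset of $\{1,\dots,N\}$.*

*For $m=1$, some pair $(p,q)$ attains $\gamma(a,N)$ whenever $a(N-a)$ is even, and some pair attains the final bound for every $N\ge3$.*

The case $N=2$ is covered by Proposition 3.1. We obtain the characterization of [16] with a single $m$.

**Corollary 3.3.** *Fix any $m\ge1$. Then $p=q$ if and only if a random ordering makes $R$ uniform with probability greater than $1/3$.*

A test also needs the deviation to be large. Let $Z=(R+U)/(m+1)$, where $U$ is a new uniform variable, and let $\theta$ be the law of $Z$ minus Lebesgue measure on $[0,1]$. For a signed measure $\mu$ and a resolution $\lambda\ge1$, put
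$$\mathcal E_\lambda(\mu)=\lambda\iint e^{-\lambda|v-v'|}\,d\mu(v)\,d\mu(v'),\qquad D_\lambda=\mathcal E_\lambda(\theta).$$
The quantity $D_\lambda$ depends on the ordering, and vanishes exactly when $R$ is uniform. We compare it with
$$K_\lambda=\sum_x\frac{\delta(x)^2}{p(x)+1/\lambda}+\frac{\big(\sum_x\rho(x)\delta(x)\big)^2}{\sum_x\rho(x)p(x)},\qquad\rho(x)=\frac1{1+\lambda p(x)}.\tag{2}$$

**Theorem 3.4.** *For all $p$ and $q$ on a finite or countable set, all $m\ge1$ and all $1\le\lambda\le\sqrt m$, a random ordering satisfies*
$$cK_\lambda\le\mathbb E D_\lambda\le(\mathbb E D_\lambda^2)^{1/2}\le CK_\lambda,\qquad\Pr\{D_\lambda\ge cK_\lambda\}\ge c.$$

The theorem yields a bound on the divergence $\chi^2_R=(m+1)\sum_r\big(\Pr\{R=r\mid\prec\}-\frac1{m+1}\big)^2$ of the rank histogram.

**Corollary 3.5.** *With probability at least $c$,*
$$\chi^2_R\ge c\sum_x\frac{\delta(x)^2}{p(x)+m^{-1/2}}.$$
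*If $p$ is uniform on a finite $\mathcal T$, then $\mathbb E\chi^2_R$ is at most $C$ times this sum, for every $q$ and $m$.*

The sum is comparable to $\|p-q\|_2^2$ at $m=1$, and increases to $\chi^2(q\,\|\,p)$ as $m\to\infty$.

Algorithm 1 estimates $D_\lambda/\lambda$ under several independent orderings. It uses the kernel $\psi(z,z')=e^{-\lambda|z-z'|}$ and an absolute constant $\alpha_0$ fixed in Appendix A.5.

> **Algorithm 1: Exact test using the SRS with random orderings**
>
> **Input:** a simulator for $p$; $n=Jn_0$ observations in $J$ batches of size $n_0\ge2$; an integer $m\ge1$; a resolution $\lambda\in[1,\sqrt m]$; a level $\alpha\in(0,1/2)$.
>
> For each batch $y_1,\dots,y_{n_0}$, independently:
>
> 1. Draw a random ordering.
> 2. Compute the rank $r_i$ of each $y_i$ among $m$ new simulations. Set $Z_i=(r_i+U_i)/(m+1)$ with new uniforms $U_i$, and draw $Z_i'\sim\mathsf{Uniform}(0,1)$.
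> 3. Compute $T=\frac1{n_0(n_0-1)}\sum_{i\ne j}\big[\psi(Z_i,Z_j)+\psi(Z_i',Z_j')-2\psi(Z_i,Z_j')\big]$.
> 4. Flag the batch if $T>t_*$, where $t_*$ is the smallest $(1-\alpha_0)$-quantile of $T$ under $\mathsf H_0$.
>
> **Output:** the decision of the upper-tailed binomial test of size $\alpha$ on the number of flags, randomized at the boundary.

**Theorem 3.6.** *The null law of $T$ does not depend on $p$ or $\mathcal T$, and Algorithm 1 has size exactly $\alpha$. Its power is at least $1-\alpha$ whenever*
$$J\ge C\log(1/\alpha),\qquad n_0\ge C\sqrt\lambda\,\big(K_\lambda^{-1}+K_\lambda^{-1/2}\big).\tag{3}$$
*In particular, for $m=1$, order $\log(1/\alpha)/\|p-q\|_2^2$ observations suffice.*

To state optimality, consider procedures that learn about each observation only through its rank among $m$ new simulations. The simulations themselves are not revealed. A procedure may know $p$, may randomize, and may choose each ordering after seeing the earlier ranks. Let $n^*(k,m,\varepsilon)$ be the least $n$ such that, for every $p$ on $k$ points, some such procedure distinguishes $q=p$ from $\frac12\|p-q\|_1\ge\varepsilon$ with both error probabilities at most $1/100$.

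**Theorem 3.7.** *For all $k\ge2$, $m\ge1$ and $0<\varepsilon\le c$,*
$$n^*(k,m,\varepsilon)=\Theta\!\left(\frac{\sqrt k+k/m^{1/4}}{\varepsilon^2}\right).$$
*Algorithm 1 with $\lambda=\min\{\sqrt m,k\}$ attains this rate using only a simulator for $p$.*

Thus the SRS reaches the unrestricted rate $\sqrt k/\varepsilon^2$ only when $m$ is of order $k^2$ or more. The simulation cost falls if the observations in a batch share their simulations.

In the **shared variant**, Step 2 draws $M\sim\mathsf{Poisson}(\lambda)$ independent pairs $(X_j,U_j)\sim p\otimes\mathsf{Uniform}(0,1)$ once per batch. It takes $Z_i$ to be the rank (1) of $y_i$ among these pairs, and $Z_i'$ to be the rank of a new draw from $p$ among the same pairs. Each ranked point has its own tie-breaking variable. Step 3 uses $\psi(z,z')=\mathbb I[z=z']$.

**Theorem 3.8.** *For every $\lambda\ge1$, the shared variant is distribution-free, has size exactly $\alpha$, and has power at least $1-\alpha$ under (3). It calls the simulator $J(\lambda+n_0)$ times in expectation.*

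For fixed $\alpha$ and $k^{2/3}\varepsilon^{-4/3}\le\lambda\le k$, this gives $O(k/(\sqrt\lambda\,\varepsilon^2))$ observations and $O(\lambda)$ simulations. That is the known optimal trade-off for unrestricted two-sample tests [3, 6]. Here it is attained by a rank statistic whose null law can be tabulated once for all $p$.

## 4 Examples

### 4.1 Symmetric distributions on the integers

If $p\ne q$ are both symmetric about $0$, the usual order on $\mathbb Z$ is blind at $m=1$. This occurs for the reflected Poisson mixtures of [16, Section 4.1]. Their support is infinite, so by Theorem 3.2 almost every ordering separates them at $m=1$.

### 4.2 Binary strings

Let $p$ be uniform on $\{0,1\}^d$, with $k=2^d$. Let $q$ mix $p$ with the uniform law on strings of odd parity, giving the latter weight $w>0$. Under the lexicographic order, the string in position $i\in\{0,\dots,k-1\}$ has $\delta=-(w/k)(-1)^{s(i)}$, where $s(i)$ is the binary digit sum.

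The sum $\sum_i(-1)^{s(i)}f(i)$ is a $d$-fold finite difference, so it vanishes for polynomials $f$ of degree below $d$ (Prouhet's identity). By Lemma A.1, the lexicographic order is blind for every $m<d$. This includes the setting $d=16$, $m=6$ of [16, Section 4.2].

A random ordering is blind with probability at most $1/(k-1)$. By Corollary 3.5, it gives $\mathbb E\chi_R^2=\Theta(w^2\min\{1,\sqrt m/k\})$.

### 4.3 Mass outside the model

Let $p$ be a point mass, and let $q$ move mass $w$ evenly onto $\ell$ other points. Then $K_\lambda=\lambda w^2(1+1/\ell)$, whereas the first term of (2) is at most $2w^2$ when $\ell\ge\lambda$. So the second term cannot be dropped from Theorem 3.4.

For $\ell=2$ and $m=1$, two of the six orderings are blind. So the probability in that theorem cannot in general be close to one.

## 5 Conclusion

Under a random ordering, uniformity of the stochastic rank at one value of $m$ characterizes $p=q$, with a sharp bound on the exceptional orderings. The functional $K_\lambda$ gives the size of the deviation for every pair of distributions and leads to a minimax optimal test.

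We have not optimized the constants, and the values from our proofs are too conservative for choosing sample sizes in practice. Theorem 3.2 holds for all $m$ and is sharp at $m=1$. We do not know the exact worst-case fraction of blind orderings for $m\ge2$.

## A Appendix: Proofs

### A.1 The rank under a fixed ordering

Let $F(x)=\sum_{y\prec x}p(y)$, and let $V(x,u)=F(x)+up(x)$ be the distributional transform [15]. For summable $\varphi:\mathcal T\to\mathbb R$, define a signed measure on $[0,1]$ by
$$\int f\,d\nu_\varphi=\sum_x\varphi(x)\int_0^1f(V(x,u))\,du.$$
Write $\nu=\nu_\delta$ and $P_{m,r}(v)=\binom mrv^r(1-v)^{m-r}$. The following representation is standard [12, 18, 19].

**Lemma A.1.** *The measure $\nu_p$ is Lebesgue measure. Almost surely, $R=\#\{j\ge1:V(X_j,U_j)<V(X_0,U_0)\}$, and hence $\Pr\{R=r\}=\int P_{m,r}\,d\nu_q$. The rank is uniform if and only if $\int f\,d\nu=0$ for every polynomial $f$ of degree at most $m$.*

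*Proof.* If $x\prec y$, then $F(x)+p(x)\le F(y)$. The open intervals $(F(x),F(x)+p(x))$ are therefore disjoint. They have total length one, which gives the first claim.

For $j\ge1$, the point $V(X_j,U_j)$ lies almost surely in the open interval of $X_j$. Comparing it with $V(X_0,U_0)$ thus reproduces the comparison in (1). These $m$ points are independent and uniform, so $R$ is $\mathsf{Bin}(m,v)$ given $V(X_0,U_0)=v$.

Finally, each $P_{m,r}$ has integral $1/(m+1)$, and together they span the polynomials of degree at most $m$. ∎

*Proof of Proposition 3.1.* Part 1 is the classical sign-change argument [10]. After merging neighbors, the segments $\mathcal T_0,\dots,\mathcal T_s$ have alternating signs, with $s\le m$. Put $t_j=p(\mathcal T_0\cup\dots\cup\mathcal T_{j-1})$. For $x\in\mathcal T_j$ we have $V(x,u)\in[t_j,t_{j+1}]$.

One choice of sign in $f(v)=\pm\prod_{j=1}^s(v-t_j)$ therefore makes every term in the sum defining $\int f\,d\nu$ nonnegative. Some $x$ has $\delta(x)<0$. It has $p(x)>0$, so its term is strictly positive. Apply Lemma A.1.

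For part 2, the $m+1$ linear equations $\int v^j\,d\nu_\varphi=0$, $0\le j\le m$, have a nonzero solution $\varphi$ supported on $m+2$ atoms of $p$. The equation for $j=0$ gives $\sum\varphi=0$. Take $q=p+t\varphi$ for small $t>0$. ∎

### A.2 Counting blind orderings

Put $\Delta(x,y)=p(x)q(y)-p(y)q(x)$. For independent $X\sim p$ and $Y\sim q$, we have $\int v\,d\nu_q=\Pr\{X\prec Y\}+\frac12\Pr\{X=Y\}$. Therefore
$$G:=2\int v\,d\nu=\sum_{x\prec y}\Delta(x,y).\tag{4}$$
By Lemma A.1, a blind ordering has $G=0$, and the converse holds for $m=1$.

We use two published results.

* **Stanley [17].** Order the integer sequences $0\le\ell_1\le\dots\le\ell_a\le b$ coordinatewise. No antichain is larger than the largest level set of $\sum_i\ell_i$, and the level $\lfloor ab/2\rfloor$ is a largest one.
* **Pawlowski [14].** For $N\ge3$, a hyperplane through the origin of $\mathbb R^N$ other than $\sum_i z_i=0$ contains at most $2\lfloor N/2\rfloor(N-2)!$ permutations of $(1,\dots,N)$.

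*Proof of Theorem 3.2.* Discard the points where $p=q=0$, and let $A=\{x:q(x)>p(x)\}$. Both $A$ and $A^c$ are nonempty. If $x\in A^c$ and $y\in A$, then $p(x)>0$ and $p(x)q(y)>p(x)p(y)\ge q(x)p(y)$. Hence
$$\Delta(x,y)>0\qquad(x\in A^c,\ y\in A).\tag{5}$$

**Case 1: $N<\infty$.** Put $b=N-a$. Condition on the orders $y_1\prec\dots\prec y_a$ within $A$ and $x_1\prec\dots\prec x_b$ within $A^c$. Let $\ell_i$ count the $x_j$ that precede $y_i$. The sequence $(\ell_i)$ is uniform on Stanley's poset, and
$$G=\text{constant}+2\sum_{i=1}^a\sum_{j\le\ell_i}\Delta(x_j,y_i).$$
By (5), $G$ is strictly increasing on the poset, so $\{G=0\}$ is an antichain. Its probability is at most the largest point probability of $\sum_i\ell_i$. This is $\gamma(a,N)$, because the positions $\ell_i+i$ form a uniform $a$-subset of $\{1,\dots,N\}$.

Now apply Pawlowski's theorem to the hyperplanes $\binom{N+1}2\sum_{i\le a}z_i=t\sum_{i\le N}z_i$, for $t\in\mathbb R$. Their normals are nonconstant since $0<a<N$. We obtain $\gamma(a,N)\le2\lfloor N/2\rfloor/(N(N-1))$, which is the stated bound.

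For sharpness, let $p$ be uniform on $N$ points and $q$ uniform on $a$ of them. Then $G=0$ exactly when the positions of these $a$ points sum to $a(N+1)/2$, that is, when $\sum_i\ell_i=ab/2$. For even $ab$ this has probability $\gamma(a,N)$. The probability equals $1/N$ for odd $N$ and $a=1$. It equals $(N/2)/\binom N2=1/(N-1)$ for even $N$ and $a=2$.

**Case 2: $N=\infty$.** One of $A$ and $A^c$ is infinite. Choose $z$ in the other. By (5) and antisymmetry, $\Delta(x,z)\ne0$ for infinitely many $x$. These numbers are absolutely summable, so there are $x_1,x_2,\dots$ with
$$0<|\Delta(x_{j+1},z)|\le|\Delta(x_j,z)|/3.$$
Distinct subsets of the numbers $\Delta(x_j,z)$ have distinct sums.

Let $G(t)$ be the value of $G$ when $h_z=t$. For fixed $0<t<t'<1$, almost surely
$$G(t')-G(t)=2\sum_{x\ne z}\Delta(x,z)\,\mathbb I[t<h_x<t'].$$
Given the labels outside $\{x_1,x_2,\dots\}$, at most one pattern of the remaining indicators makes this sum zero. They form an infinite i.i.d. $\mathsf{Bernoulli}(t'-t)$ sequence, so that pattern has probability zero.

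Taking $t$ and $t'$ to be independent uniform variables gives
$$\mathbb E\big[\Pr\{G=0\mid(h_x)_{x\ne z}\}^2\big]\le\Pr\{G(t)=G(t')\}=0.$$
Hence $\Pr\{G=0\}=0$. ∎

### A.3 Two-sided bounds for shared simulations

We prove Theorem 3.4 in two steps. This subsection bounds $\mathcal E_\lambda(\nu)$ at every resolution $\lambda\ge1$. The next passes from $\nu$ to the law of the rank.

We begin by identifying $K_\lambda$ as a quadratic $K$-functional in the sense of interpolation theory [5]. A different $K$-functional was used for identity testing in [4].

**Lemma A.2.** *We have*
$$K_\lambda=\min\Big\{\sum_xp(x)\eta(x)^2+\lambda\|e\|_2^2\ :\ \delta=p\eta+e,\ e\in\ell^1,\ \sum_xe(x)=0\Big\}.$$
*Consequently $K_\lambda/\lambda$ is nonincreasing in $\lambda$, and $K_\lambda\le\lambda\|\delta\|_2^2$.*

*Proof.* Put $\kappa=\sum\rho\delta/\sum\rho p$ and add $2\kappa\sum e=0$ to the objective. At each point, the minimum of $p\eta^2+\lambda e^2+2\kappa e$ subject to $p\eta+e=\delta$ is attained at
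$$e=\rho(\delta-\kappa p),\qquad\eta=\rho(\lambda\delta+\kappa).$$
Its value is $\rho(\lambda\delta^2+2\kappa\delta-\kappa^2p)$. These values sum to $K_\lambda$, and this $e$ is summable with sum zero. The consequences follow by dividing by $\lambda$ and by taking $\eta=0$. ∎

Draw $M\sim\mathsf{Poisson}(\lambda)$ pairs $(X_j,U_j)$ as in the shared variant. By Lemma A.1, given the ordering, the points $V(X_j,U_j)$ form a Poisson process of rate $\lambda$. They cut $[0,1]$ into $M+1$ cells. Define
$$S(\mu)=\sum_{\text{cells }I}\mu(I)^2.$$
Two points $v,v'$ share a cell with probability $e^{-\lambda|v-v'|}$, so
$$\mathbb E[\lambda S(\nu)\mid\prec]=\mathcal E_\lambda(\nu).\tag{6}$$

**Lemma A.3.** *Let $\lambda\ge1$ and let $\prec$ be random. For both $\Xi=\lambda S(\nu)$ and $\Xi=\mathcal E_\lambda(\nu)$,*
$$K_\lambda/665\le\mathbb E\,\Xi\le(\mathbb E\,\Xi^2)^{1/2}\le28K_\lambda.$$

*Proof.* By (6) and Jensen's inequality, it suffices to treat $\lambda S(\nu)$. We condition on the sampled atoms so that the contributions of different points become independent.

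The counts $M_x=\#\{j:X_j=x\}$ are independent $\mathsf{Poisson}(\lambda p(x))$ variables, independent of the labels. Let $\mathcal H=\{x:M_x\ge1\}$ and $s=|\mathcal H|$. Let $\mathcal F$ be generated by the counts and the labels $(h_x)_{x\in\mathcal H}$. These labels divide $[0,1]$ into gaps of lengths $g_0,\dots,g_s$. Given the counts, the gaps are uniform spacings, so
$$\mathbb E\Big[\sum_jg_j^2\,\Big|\,(M_x)\Big]=\frac2{s+2},\qquad\mathbb E\Big[\sum_jg_j^3\,\Big|\,(M_x)\Big]=\frac6{(s+2)(s+3)}.\tag{7}$$

Number the cells from left to right. Let $\xi_x\in\mathbb R^{M+1}$ be the probability vector of the cell containing $V(x,U)$, for a new uniform $U$. Then
$$S(\nu_\varphi)=\Big\|\sum_x\varphi(x)\xi_x\Big\|^2.$$
The vectors $\xi_x$ have the following form.

* If $x\in\mathcal H$, then $\xi_x$ lists the $M_x+1$ spacings of $\{U_j:X_j=x\}$. They occupy consecutive coordinates determined by $\mathcal F$.
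* If $x\notin\mathcal H$, then $\xi_x$ is the unit vector at coordinate $\sum_{y\prec x}M_y$. This is one of $s+1$ distinct coordinates, with conditional probabilities $g_0,\dots,g_s$. We call these the *outer* coordinates.

In the first case $\xi_x$ depends only on $\mathcal F$ and the tie-breaking variables at $x$. In the second it depends only on $\mathcal F$ and $h_x$. The $\xi_x$ are therefore independent given $\mathcal F$. Write $\bar\xi_x=\mathbb E[\xi_x\mid\mathcal F]$.

**Lower bound, first term of (2).** For $x\in\mathcal H$,
$$\mathbb E\big[\|\xi_x-\bar\xi_x\|^2\mid\mathcal F\big]=\frac2{M_x+2}-\frac1{M_x+1}\ge\frac1{3(M_x+1)}.$$
For $x\notin\mathcal H$, the same conditional variance is $1-\sum_jg_j^2$. By (7), its mean given the counts is $s/(s+2)\ge\frac13\mathbb I[s\ge1]$.

Put $Q=\sum_x\rho(x)\delta(x)^2$. Conditional independence and Cauchy–Schwarz give
$$\mathbb ES(\nu)\ge\frac13\sum_x\delta(x)^2\,\mathbb E\frac{\mathbb I[s\ge1]}{M_x+1}\ge\frac13\sum_x\delta(x)^2\frac{(1-e^{-\lambda})^2}{1+\lambda p(x)}\ge\frac Q9.\tag{8}$$

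**Lower bound, second term of (2).** Put $\Lambda=\lambda\sum\rho p=\sum(1-\rho)$. Then $\Lambda\ge\lambda/(1+\lambda)\ge\frac12$, and $\mathbb Es\le\sum_x\min\{1,\lambda p(x)\}\le2\Lambda$.

Let $O$ be the sum of the outer coordinates of $\sum_x\delta(x)\xi_x$. Since $O^2\le(s+1)S(\nu)$, Cauchy–Schwarz gives
$$(\mathbb EO)^2\le4\Lambda\,\mathbb ES(\nu).\tag{9}$$
For $x\in\mathcal H$, exactly the first and last spacings fall on outer coordinates. Thus $\mathbb EO=\sum_x\omega(x)\delta(x)$, where $\omega(x)=\mathbb E\min\{1,2/(M_x+1)\}$.

Write $t=\lambda p(x)$. Jensen's inequality and the identity $\mathbb E(M_x+1)^{-1}=(1-e^{-t})/t$ give $\rho\le\omega\le\min\{1,2/t\}$. For $t\le1$, we get $\omega-\rho\le1-\rho\le2\rho(1-\rho)$. For $t\ge1$, we get
$$\omega-\rho\le\frac{2+t}{t(1+t)}\le\frac{6t}{(1+t)^2}=6\rho(1-\rho).$$
It follows that
$$\Big|\mathbb EO-\sum\rho\delta\Big|\le6\sum|\delta|\rho(1-\rho)\le6\sqrt{Q\Lambda}.$$
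Combining this with (8) and (9),
$$\frac{K_\lambda}\lambda=Q+\frac{(\sum\rho\delta)^2}\Lambda\le73Q+8\,\mathbb ES(\nu)\le665\,\mathbb ES(\nu).$$

**Upper bound.** Take the minimizing decomposition $\delta=p\eta+e$ of Lemma A.2. We bound the two parts separately.

Given the ordering, $\nu_{p\eta}$ has a density $\tilde\eta$ with $\int\tilde\eta^2=\sum p\eta^2$. Let $\ell(v)$ be the length of the cell containing $v$. Cauchy–Schwarz in each cell gives $S(\nu_{p\eta})\le\int\tilde\eta(v)^2\ell(v)\,dv$. Given the ordering, $\ell(v)$ is dominated by a sum of two independent exponentials of rate $\lambda$, so its second moment is at most $6/\lambda^2$. By Minkowski's inequality,
$$\big(\mathbb E[(\lambda S(\nu_{p\eta}))^2]\big)^{1/2}\le\sqrt6\sum p\eta^2.\tag{10}$$

For the other part, write
$$\sum_xe(x)\xi_x=\underbrace{\sum_xe(x)(\xi_x-\bar\xi_x)}_{A_1}+\underbrace{\sum_{x\in\mathcal H}e(x)\bar\xi_x}_{A_2}+\underbrace{\sum_{x\notin\mathcal H}e(x)\bar\xi_x}_{A_3}.$$

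* The terms of $A_1$ are conditionally independent and centered, with squared norms at most $2e(x)^2$. Expanding the fourth power gives $\mathbb E\|A_1\|^4\le3(2\|e\|_2^2)^2$.
* Each coordinate of $A_2$ involves at most two atoms, and $\|\bar\xi_x\|^2\le\frac12$ for $x\in\mathcal H$. So $\|A_2\|^2\le\|e\|_2^2$.
* All the vectors $\bar\xi_x$ in $A_3$ coincide. Since $\sum e=0$,
$$\|A_3\|^2=\Big(\sum_{x\in\mathcal H}e(x)\Big)^2\sum_jg_j^2\le s\|e\|_2^2\sum_jg_j^2.$$
The inequality $(\sum g_j^2)^2\le\sum g_j^3$ and (7) now give $\mathbb E\|A_3\|^4\le6\|e\|_2^4$.

Hence $(\mathbb E[S(\nu_e)^2])^{1/4}\le(12^{1/4}+1+6^{1/4})\|e\|_2\le5\|e\|_2$. Since $\sqrt S$ is a seminorm, this and (10) yield
$$\big(\mathbb E[(\lambda S(\nu))^2]\big)^{1/2}\le\Big(6^{1/4}\big(\textstyle\sum p\eta^2\big)^{1/2}+5\sqrt\lambda\,\|e\|_2\Big)^2\le(\sqrt6+25)K_\lambda\le28K_\lambda.\qquad∎$$

### A.4 The deviation of the rank from uniformity

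The rank is a noisy version of $V(X_0,U_0)$, with noise of size at most about $m^{-1/2}$. We must show that this noise does not erase the signal. We do so by applying Lemma A.3 at two resolutions.

For absolutely continuous $f$ on $[0,1]$ with $f'\in L^2$, put
$$|f|_\lambda^2=\|f\|_2^2+\lambda^{-2}\|f'\|_2^2,\qquad\|\mu\|_\lambda=\sup\Big\{\int f\,d\mu:|f|_\lambda\le1\Big\}.$$

**Lemma A.4.** *For $\lambda\ge1$ and every finite signed measure $\mu$ on $[0,1]$,*
$$\tfrac12\mathcal E_\lambda(\mu)\le\|\mu\|_\lambda^2\le\tfrac52\mathcal E_\lambda(\mu).$$

*Proof.* On the whole line, the squared norm $\int_{\mathbb R}(f^2+\lambda^{-2}f'^2)$ has reproducing kernel $\frac\lambda2e^{-\lambda|v-v'|}$. The squared dual norm of $\mu$ there is $\mathcal E_\lambda(\mu)/2$. Restricting a function to $[0,1]$ does not increase its norm, which gives the first inequality.

Conversely, extend $f$ from $[0,1]$ by exponential tails of rate $\lambda$. This adds $(f(0)^2+f(1)^2)/\lambda$ to its squared norm. We have
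$$\sup f^2\le\int f^2+2\int|ff'|\le(1+\lambda)|f|_\lambda^2\le2\lambda|f|_\lambda^2.$$
The extension therefore has squared norm at most $5|f|_\lambda^2$, which gives the second inequality. ∎

Let $Z_v=(\mathsf{Bin}(m,v)+U)/(m+1)$, and let $\mathcal Mf(v)=\mathbb Ef(Z_v)$ be the Kantorovich operator [5]. By Lemma A.1, $Z_v$ is uniform when $v$ is uniform, and
$$\int f\,d\theta=\int\mathcal Mf\,d\nu.\tag{11}$$
We need three classical estimates, which we prove for completeness.

**Lemma A.5.** *We have $\|\mathcal Mf\|_2\le\|f\|_2$, $\ \|(\mathcal Mf)'\|_2\le\|f'\|_2$, and $\|\mathcal Mf-f\|_2\le4m^{-1/2}\|f'\|_2$.*

*Proof.* The first bound is Jensen's inequality. Differentiating the Bernstein polynomials gives
$$(\mathcal Mf)'(v)=\frac m{m+1}\,\mathbb Ef'\!\left(\frac{\mathsf{Bin}(m-1,v)+U+U'}{m+1}\right),$$
where $U'$ is another independent uniform variable. For uniform $v$, the variable $\mathsf{Bin}(m-1,v)+U$ is uniform on $[0,m]$. The argument of $f'$ then has density at most $(m+1)/m$, and Jensen's inequality gives the second bound.

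Finally, $\mathbb E(Z_v-v)^2\le(m/4+1/3)/(m+1)^2\le1/m$. Hence
$$|\mathcal Mf(v)-f(v)|\le\int_0^1|f'(t)|\Pr\{|Z_v-v|\ge|t-v|\}\,dt\le\int_0^1|f'(t)|\min\Big\{1,\frac1{m(t-v)^2}\Big\}dt.$$
The convolution kernel has integral $4/\sqrt m$ over $\mathbb R$, so Young's inequality gives the third bound. ∎

*Proof of Theorem 3.4.* Lemma A.5 gives $|\mathcal Mf|_\lambda\le|f|_\lambda$, so $\|\theta\|_\lambda\le\|\nu\|_\lambda$ by (11). Lemma A.4 then gives $D_\lambda\le5\mathcal E_\lambda(\nu)$, and Lemma A.3 gives $(\mathbb ED_\lambda^2)^{1/2}\le140K_\lambda$.

For the lower bound, put $L=2\cdot665\cdot5600$.

**Case 1: $\lambda\ge L$.** Suppose $|f|_{\lambda/L}\le1$. Then $|f|_\lambda\le1$ and $\|f'\|_2\le\lambda/L$. By Lemma A.5 and $\lambda^2\le m$,
$$|f-\mathcal Mf|_\lambda^2\le\Big(\frac{16}m+\frac4{\lambda^2}\Big)\|f'\|_2^2\le\frac{20}{L^2}.$$
By (11), $\int f\,d\nu=\int f\,d\theta+\int(f-\mathcal Mf)\,d\nu$. Taking the supremum over $f$,
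$$\|\nu\|_{\lambda/L}\le\|\theta\|_\lambda+\frac{\sqrt{20}}L\|\nu\|_\lambda.$$
Squaring and using Lemma A.4 gives
$$\mathcal E_{\lambda/L}(\nu)\le10D_\lambda+200L^{-2}\mathcal E_\lambda(\nu).$$
Take expectations, and apply Lemma A.3 and the bound $K_{\lambda/L}\ge K_\lambda/L$ from Lemma A.2:
$$\frac{K_\lambda}{665L}\le10\,\mathbb ED_\lambda+\frac{5600K_\lambda}{L^2}.$$
By the choice of $L$, the last term is half the left side. Thus $\mathbb ED_\lambda\ge K_\lambda/(13300L)$.

**Case 2: $\lambda<L$.** For $f(v)=v-\frac12$, we have $|f|_\lambda^2\le2$ and $\mathcal Mf=\frac m{m+1}f$. By (4) and (11), $|\int f\,d\theta|\ge|G|/4$. Lemma A.4 gives $D_\lambda\ge G^2/80$.

Since $G=\sum_{x\ne y}p(x)q(y)\operatorname{sgn}(h_y-h_x)$, we have $\mathbb E[G\mid h_z]=(2h_z-1)\delta(z)$ for each $z$. These are projections of $G$ onto orthogonal subspaces, so Bessel's inequality gives $\mathbb EG^2\ge\|\delta\|_2^2/3$. By Lemma A.2, $\mathbb ED_\lambda\ge K_\lambda/(240L)$.

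In both cases, the probability bound follows from the two moment bounds and the Paley–Zygmund inequality. ∎

The next lemma is used in both converse results.

**Lemma A.6.** *Let $|\mathcal T|=k$, fix an ordering, and put $W(r\mid x)=\Pr\{R=r\mid X_0=x\}$. Then $\sum_r\max_xW(r\mid x)\le\min\{4\sqrt m,k\}$.*

*Proof.* Replacing the maximum by a sum gives the bound $k$. Each $W(r\mid x)$ is an average of values of $P_{m,r}$, so it is at most $P_{m,r}(r/m)$. For $0<r<m$, Stirling's bounds give $P_{m,r}(r/m)\le\sqrt{m/(2\pi r(m-r))}$. By convexity,
$$\sum_{r=1}^{m-1}\frac1{\sqrt{r(m-r)}}\le\int_0^m\frac{dt}{\sqrt{t(m-t)}}=\pi.$$
The total is thus at most $2+\sqrt{\pi m/2}\le4\sqrt m$. ∎

*Proof of Corollary 3.5.* The density of $\theta$ has squared $L^2$ norm $\chi_R^2$, so Young's inequality gives $D_\lambda\le2\chi_R^2$. The first claim follows from Theorem 3.4 with $\lambda=\sqrt m$.

Now let $p$ be uniform on $k\ge2$ points. The probability $W_i(r)$ that the element in position $i$ receives rank $r$ does not depend on the ordering, and $\sum_iW_i(r)=k/(m+1)$. If $\pi(i)$ is the element in position $i$, then
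$$\Pr\{R=r\mid\prec\}-\frac1{m+1}=\sum_i\delta(\pi(i))W_i(r).$$
This linear permutation statistic has mean zero and variance
$$\frac{\|\delta\|_2^2}{k-1}\sum_i\Big(W_i(r)-\frac1{m+1}\Big)^2\le\frac{2\|\delta\|_2^2}{m+1}\max_iW_i(r).$$
Lemma A.6 gives $\mathbb E\chi_R^2\le8\min\{\sqrt m,k\}\|\delta\|_2^2\le16\|\delta\|_2^2/(k^{-1}+m^{-1/2})$. ∎

### A.5 Sample complexity

*Proof of Theorems 3.6 and 3.8.* **Size.** Under $\mathsf H_0$, Lemma A.1 shows that all the ranks are obtained by comparing independent uniform variables. In both variants, the law of $T$ is therefore free of $p$ and $\mathcal T$. The number of flags is binomial with a known success probability, which is at most $\alpha_0$. This proves exactness. The number of simulator calls is immediate from the construction.

**Variance.** Consider one batch. Condition on the ordering and, in the shared variant, on the shared pairs. Let $\Phi$ be a feature map for $\psi$, and put $\zeta_i=\Phi(Z_i)-\Phi(Z_i')$. The $\zeta_i$ are conditionally i.i.d., and $T$ is the average of $\langle\zeta_i,\zeta_j\rangle$ over $i\ne j$. With expectations taken conditionally, define
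$$\tau=\|\mathbb E\zeta_1\|^2,\qquad\tau_0=\|\mathbb E\Phi(Z_1')\|^2,\qquad\sigma=2\sqrt{\tau_0}+\sqrt\tau.$$

Because $0\le\psi\le1$, the covariance operator of $\Phi(Z_1)$ has Hilbert–Schmidt norm at most
$$\big(\mathbb E[\psi(Z_1,Z_2)^2]\big)^{1/2}\le\big(\mathbb E\psi(Z_1,Z_2)\big)^{1/2}=\|\mathbb E\Phi(Z_1)\|\le\sqrt{\tau_0}+\sqrt\tau.$$
The same argument gives the bound $\sqrt{\tau_0}$ for $\Phi(Z_1')$. So the covariance $\Sigma$ of $\zeta_1$ has $\|\Sigma\|_{\rm HS}\le\sigma$. The conditional mean of $T$ is $\tau$, and its conditional variance is
$$\frac4{n_0}\langle\Sigma\,\mathbb E\zeta_1,\mathbb E\zeta_1\rangle+\frac{2\|\Sigma\|_{\rm HS}^2}{n_0(n_0-1)}\le\frac{4\tau\sigma}{n_0}+\frac{4\sigma^2}{n_0^2}.\tag{12}$$

**One batch.** In Algorithm 1 we have $\tau=D_\lambda/\lambda$, and in the shared variant $\tau=S(\nu)$. In both,
$$\mathbb E\tau_0=\int_0^1\!\!\int_0^1e^{-\lambda|v-v'|}\,dv\,dv'\le2/\lambda.$$
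By Theorem 3.4, or by Lemma A.3 and Paley–Zygmund, there is an absolute $c_1\in(0,1)$ with $\Pr\{\tau\ge c_1K_\lambda/\lambda\}\ge c_1$. By Markov's inequality, the event
$$\tau\ge c_1K_\lambda/\lambda\quad\text{and}\quad\tau_0\le4/(c_1\lambda)\tag{13}$$
has probability at least $c_1/2$. Set $\alpha_0=c_1/8$.

Under $\mathsf H_0$ we have $\tau=0$, so (12) gives $\mathbb ET^2\le32/(\lambda n_0^2)$. Hence $t_*\le\sqrt{32/\alpha_0}/(n_0\sqrt\lambda)$.

Under the alternative, on the event (13), both $t_*/\tau$ and $\sigma/(n_0\tau)$ are at most an absolute multiple of $\sqrt\lambda(K_\lambda^{-1}+K_\lambda^{-1/2})/n_0$. For a large enough constant in (3), both are at most $1/40$. Then $t_*\le\tau/2$, and (12) is at most $\tau^2/8$. By Chebyshev's inequality, $T>t_*$ with conditional probability at least $1/2$. Each batch is therefore flagged with probability at least $c_1/4=2\alpha_0$.

**All batches.** Let $J\ge2\alpha_0^{-2}\log(1/\alpha)$. By Hoeffding's inequality, the null probability of at least $\frac32\alpha_0J$ flags is at most $\alpha$, so the test rejects on that event. Under the alternative, the same inequality shows that this event has probability at least $1-\alpha$.

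For $m=\lambda=1$, use $K_1\ge\|\delta\|_2^2/2$ and $\|\delta\|_2^2\le2$. ∎

### A.6 Minimax optimality

We use the following result of Acharya et al. [2, Theorem 6]. For a channel $W$ with inputs $\{1,\dots,2\ell\}$, define the positive semidefinite $\ell\times\ell$ matrix
$$H(W)_{ij}=\sum_r\frac{\big(W(r\mid2i-1)-W(r\mid2i)\big)\big(W(r\mid2j-1)-W(r\mid2j)\big)}{\sum_xW(r\mid x)}.$$
Suppose each observation is seen only through a channel from a family $\mathcal W$, chosen using shared randomness and the earlier outputs. For $\varepsilon\le c$, testing uniformity against total variation distance $\varepsilon$, with errors at most $1/100$, requires
$$n\ge\frac{c\,\ell}{\varepsilon^2\sqrt{\max_{\mathcal W}\|H(W)\|_{\rm op}\cdot\max_{\mathcal W}\operatorname{tr}H(W)}}.\tag{14}$$

*Proof of Theorem 3.7.* **Upper bound.** If $\|\delta\|_1\ge2\varepsilon$ and $1\le\lambda\le k$, Cauchy–Schwarz gives
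$$K_\lambda\ge\frac{\|\delta\|_1^2}{1+k/\lambda}\ge\frac{2\varepsilon^2\lambda}k.$$
Since $\varepsilon^2\lambda/k\le1$, condition (3) holds with $n_0=O(k/(\sqrt\lambda\,\varepsilon^2))$. This also proves the rate stated after Theorem 3.8. Now take $\lambda=\min\{\sqrt m,k\}$ and $\alpha=1/100$.

**Lower bound.** Let $p$ be uniform on $2\ell=2\lfloor k/2\rfloor$ points, and consider only alternatives supported on these points. Let $\mathcal W$ consist of the channels of Lemma A.6, one for each ordering. For a unit vector $z$, Cauchy–Schwarz gives
$$z^\top H(W)z\le\sum_r\sum_iz_i^2\big(W(r\mid2i-1)+W(r\mid2i)\big)=2.$$
For $u,u'\ge0$ we have $(u-u')^2\le(u+u')\max\{u,u'\}$. Together with Lemma A.6, this gives
$$\operatorname{tr}H(W)\le\sum_r\max_xW(r\mid x)\le4\min\{\sqrt m,k\}.$$
Substituting these bounds in (14),
$$n^*(k,m,\varepsilon)\ge\frac{ck}{\varepsilon^2\sqrt{\min\{\sqrt m,k\}}}=\frac c{\varepsilon^2}\max\Big\{\frac k{m^{1/4}},\sqrt k\Big\}.\qquad∎$$
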